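# The Price of Marginality for Random Fields with an Arbitrary Finite-Variance Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rule that builds a random field from marginals and covariances has the marginality property if the law of each subfield depends only on the specification of that subfield. Kouritzin, Newton and Wu gave a quick algorithm with this property and asked which feasible covariances it misses. We study the worst case of this question for all such algorithms at once. Let the vertices share a marginal $F$ of finite variance, and say that a rule has reach $\varepsilon$ if it produces $\varepsilon$ times every feasible collection of covariances. We show that the best reach on $N$ vertices is given by a one-dimensional variational formula $\Gamma$. The formula is correct within absolute constant factors for all $F$ and $N$, and within a factor $1+o(1)$, uniformly in $F$, as $N\Gamma\to\infty$. The upper bound holds for every algorithm that draws each vertex without looking at the covariances of later vertices. An order-invariant one-pass algorithm matches it on graphs of any size with degrees below $N$. Consequently, full reach is possible for all $N$ exactly when $F$ is a Gaussian scale mixture, whereas sufficiently rare events force a reach of order $1/N$. The formula also covers approximate matching. For fixed $F$ with a finite third moment, we further find the asymptotic reach when uncorrelated groups of vertices must be independent.

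**Index Terms**

Simulation, random field, marginality, permutation property, convex order, Gaussian scale mixture.

## I. Introduction

Random fields are often specified only by their marginal laws and pairwise covariances, leaving the simulation algorithm to choose a joint law. Kouritzin, Newton and Wu [1], building on [2], analyzed a quick algorithm that makes this choice one vertex at a time. They proved that it has the *marginality* property: simulating a graph and then discarding vertices gives the same law as simulating the smaller graph. They also determined when it has the *permutation* property, meaning that the simulation order is immaterial. However, their recursion can produce negative probabilities for covariances that do belong to a random field. One would like to know how much of this failure a better algorithm could remove and how much is forced by marginality itself.

The same tension is familiar in multivariate modelling, where Joe [3, Sec. 4.1] lists closure under margins and a wide range of dependence among the properties wanted of a family. Limits are known for particular families. Transformed Gaussian vectors [4] have both properties of [1] but miss many feasible matrices in high dimension [5], [6].

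A separate literature asks how far an arbitrary positive semidefinite matrix must be shrunk before it becomes feasible. For $N$ fair signs the factor is of order $1/\log N$, by Charikar and Wirth [7] and Alon et al. [8]. Wang and Zhang [9] recently showed that it tends to zero for uniform marginals. The obstructions in that work are infeasible matrices. Here every requested matrix is feasible, and the only difficulty is to choose the joint laws consistently.

**Example I.1.** *Take five fair signs. Let the first four be uncorrelated and let $\mathrm{cov}(X_i,X_5)=s_i/2$, where $s\in\{-1,1\}^4$. This is feasible: choose $(X_1,\dots,X_4)$ uniformly subject to $\prod_i s_iX_i=-1$ and put $X_5=\frac12\sum_i s_iX_i$. Conversely, these covariances give $E(X_5-\frac12\sum_i s_iX_i)^2=0$, which forces $\prod_i s_iX_i=-1$. Thus $s=(1,1,1,1)$ and $s=(1,1,1,-1)$ require mutually singular laws for the first four vertices, although the specifications of those vertices agree. No algorithm with marginality handles both.*

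We determine the size of this obstruction for every common marginal $F$, standardized to mean $0$ and variance $1$. Let $[g]_T$ be a standard normal variable clipped to $[-T,T]$. Let $\gamma_T(F)$ be the supremum of $ER^2$ over independent scales $R$ for which $R[g]_T$ lies below $F$ in convex order. Our main result, Theorem V.1, says that the best factor on $N$ vertices is
$$\Gamma=\inf_{T\ge1}\left\{\gamma_T(F)+\frac{e^{T^2/2}}{N}\right\}.$$
This always holds up to absolute constants, and the ratio tends to one as $N\Gamma\to\infty$. The marginal may vary with $N$, so the formula covers the whole range from no loss at all to a factor of order $1/N$. To the same accuracy, the permutation property is free, and the cost depends on the maximum degree of the graph and not on its size.

Several ingredients are borrowed. Clipping a Gaussian vector and rounding it at random comes from [7], [10]. Our exact correction is a local version of the random-pair coupling in [9, Prop. 4.1]. That proposition also replicates vertices and averages them to force linear relations, following a criterion of [11]. Our test matrices are of the kind studied in [12], and the passage from spheres to Gaussian mixtures goes back to Schoenberg [13]. The main new step is to hide the orientation of a simplex from the algorithm. This gives one family of tests that is feasible, and asymptotically sharp, for all marginals simultaneously.

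Section II gives notation and background. The algorithm is constructed in Section III and the converse is proved in Section IV. Section V combines them and works out examples. Section VI treats independence.

## II. Notation and Background

*Probabilistic Setup:* All marginals have mean $0$ and variance $1$, so covariances are correlations. Throughout, $\xi$ has law $F$, and $g$ is standard normal with density $\phi$ and tail $\bar\Phi(t)=P(g>t)$. We write $[x]_T=\max(-T,\min(x,T))$ and $[x]_\infty=x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A matrix $\rho$ is *feasible* if it is the correlation matrix of a random vector with all marginals $F$. Its *graph* joins distinct vertices $u,v$ when $\rho_{uv}\ne0$. As in the graph completion of [1], non-neighbors are therefore uncorrelated.

*Problem Statement:* Consider a class of feasible matrices that is closed under deleting and reordering vertices. A *rule* assigns to each $\rho$ in the class a law $\Pi_\rho$ with marginals $F$. It has *reach* $\varepsilon\in(0,1]$ with *tolerance* $\eta\in[0,1]$ if, under every $\Pi_\rho$,
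$$|\mathrm{cov}(X_u,X_v)-\varepsilon\rho_{uv}|\le\eta\qquad(u\neq v).$$
The main case is $\eta=0$, in which every specification $\beta_{uv}=\varepsilon\rho_{uv}$ is matched exactly. Without further requirements, reach $1$ is trivially possible.

**Definition II.1.** *A rule has*

1) *the **extension property** if, for each $k$, the first $k$ coordinates under $\Pi_\rho$ have the law assigned to the leading $k\times k$ block of $\rho$;*
2) *the **marginality property** if the same holds for every subsequence of vertices;*
3) *the **permutation property** if reordering the vertices of $\rho$ only reorders the coordinates of $\Pi_\rho$.*

An algorithm that draws each vertex before consulting the covariances of later vertices has the extension property, whatever its memory and running time. It may depend on $F$, $\varepsilon$, $\eta$ and the bound $N$ below.

For $N\in\{2,3,\dots,\infty\}$, define the following two quantities.

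- $\varepsilon^+$ is the supremal reach of rules with the extension property on feasible matrices with at most $N$ vertices.
- $\varepsilon^-$ is the supremal reach of rules with the marginality and permutation properties on feasible matrices of any size in which each vertex has fewer than $N$ neighbors.

The second task is harder, so $\varepsilon^-\le\varepsilon^+$. We put $\tau=1/N+\eta$ and assume $\tau>0$.

**Example II.1.** *Take fair signs, at most $N$ vertices and $\eta=0$. With all auxiliary pmfs uniform, the field of [1, (18)] on $n$ vertices is*
$$2^{-n}\Big(1+\varepsilon\sum_{u<v}\rho_{uv}x_ux_v\Big).$$
*The sum equals $(x^\top\rho x-n)/2\ge -n/2$, and equality occurs for disjoint, perfectly correlated pairs. The reach is therefore $2/N$ for even $N$.*

*Signs of a Gaussian vector [4] have reach $O(N^{-1/3})$. To see this, let $Y_1,Y_2$ be independent signs, let $(Y_3,Y_4)$ be the same pair in random order, and repeat each variable $m=\lfloor N/4\rfloor$ times. The latent correlations must be $\sin(y\rho_{uv})$ with $y=\pi\varepsilon/2$. Testing positive semidefiniteness on the block vector $(1,1,-1,-1)$ gives $2\sin(y/2)-\sin y\le1/m$.*

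*Convex Order:* For integrable variables, $U\preceq W$ means $E\psi(U)\le E\psi(W)$ for all convex $\psi$. We write $U\preceq F$ for $U\preceq\xi$. The following result is due to Strassen [14].

**Proposition II.1.** *$U\preceq F$ if and only if there is a Markov kernel $Q$ such that $Q(U,\cdot)$ has mean $U$ almost surely and a draw from $Q(U,\cdot)$ has unconditional law $F$.*

We call $Q$ a *rounding kernel*. We also use three elementary facts (see [15] for background).

**(F1)** A convex combination of variables with law $F$ is $\preceq F$, by Jensen's inequality.

**(F2)** If $U$ is symmetric, $EW=0$, and $P(U>x)\le P(\pm W>x)$ for both signs and all $x\ge0$, then $U\preceq W$. Indeed, integration gives $E(U-x)_+\le E(W-x)_+$ for $x\geq0$, and the case $x<0$ follows from the lower tails and the equality of means.

**(F3)** Every mean-zero variable bounded by $c_F=E\xi_+$ is $\preceq F$. Indeed, it lies between the two values of $E[\xi\mid 1_{\xi>0}]$, so it is dominated by that variable.

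*The Benchmark:* For $1\le T\le\infty$, let
$$\gamma_T=\gamma_T(F)=\sup\{ER^2:\ R\ge0\text{ independent of }g,\ R[g]_T\preceq F\},\tag{1}$$
and put
$$\Gamma=\inf_{1\le T<\infty}\{\gamma_T+\tau e^{T^2/2}\}.\tag{2}$$
Since $E[g]_1^2>1/2$, we have $\gamma_T\le2$. By (F3), $\gamma_T\ge c_F^2/T^2$. By (F2), an admissible $R$ stays admissible when it is scaled down. Finally, $|[g]_S|\le|[g]_T|\le(T/S)|[g]_S|$ and (F2) give
$$\gamma_T\le\gamma_S\le(T/S)^2\gamma_T\qquad(1\le S\le T<\infty).\tag{3}$$
In particular, $\gamma_T$ is continuous and the infimum in (2) is attained.

## III. Construction and Marginality of Clipped Fields

Clipping distorts Gaussian covariances only slightly. Let $g,g'$ be jointly standard normal with correlation $x$. The odd function $[\cdot]_T$ has first Hermite coefficient $b=P(|g|\le T)\ge1-T^{-2}$. Up to sign, its higher coefficients are those of $g-[g]_T$. Hence
$$E[g]_T[g']_T=x\,(b^2+w(x)),\qquad 0\le w(x)\le E(g-[g]_T)^2\le e^{-T^2/2},\tag{4}$$
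where the last step uses $\phi(T+y)\le e^{-T^2/2}\phi(y)$ for $y\ge0$. We remove the distortion $w$ exactly by coupling a few pairs of vertices directly.

In this section the marginals $F_v$ may differ. Fix $N<\infty$, $T\ge1$, $\alpha\in(0,1]$ and a law for $R$ with $R[g]_T\preceq F_v$ for all $v$. Put $r^2=ER^2$, and fix a rounding kernel for each marginal.

Let $\rho$ be a correlation matrix with degrees below $N$, each entry of which is attainable by some pair with marginals $F_u,F_v$. For an edge $uv$, the *extreme coupling* is $(F_u^{-1}(V),F_v^{-1}(V))$ if $\rho_{uv}>0$ and $(F_u^{-1}(V),F_v^{-1}(1-V))$ if $\rho_{uv}<0$, with $V$ uniform on $(0,1)$. These couplings respectively maximize and minimize correlation [16]. Their correlation $\rho^*_{uv}$ therefore satisfies $0<\rho_{uv}/\rho_{uv}^*\le1$. Set
$$q=\frac1{2N}\Big(1-\frac1{2N}\Big)^{2N-2}\ge\frac1{6N},\qquad \lambda_{uv}=\frac{\rho_{uv}}{\rho^*_{uv}}\Big(1-\frac{(1-\alpha)^2r^2w(\rho_{uv})}{\alpha^2q}\Big).$$

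The *clipped field* is generated as follows, with fresh randomness at each step.

1) Attach $N-\deg v$ dummy half-edges to each vertex $v$. Mark each edge and half-edge independently with probability $1/(2N)$. Call an edge *isolated* if it is marked and nothing else at either of its ends is marked.
2) *Reserve* each vertex independently with probability $\alpha$.
3) If $uv$ is isolated and both ends are reserved, *pair* $u$ with $v$ with probability $\lambda_{uv}$.
4) Draw each pair from its extreme coupling. Draw every other reserved vertex independently from its marginal.
5) Draw one copy of $R$ and a centered Gaussian vector $(g_v)$ with covariance $\rho$. At each unreserved vertex, independently apply the rounding kernel to $R[g_v]_T$.

**Proposition III.1.** *Suppose $r^2e^{-T^2/2}\le\alpha^2q$. Then the clipped field is well defined and*

a) *has marginals $F_v$ and covariances $\varepsilon\rho_{uv}$ for $u\ne v$, where $\varepsilon=(1-\alpha)^2r^2b^2+\alpha^2q$;*

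b) *has the marginality and permutation properties;*

c) *if $R$ is constant, makes any two disjoint vertex sets with no edge between them independent.*

**Remark III.1.** *The field can be simulated in one pass. Give each arriving vertex $N$ slots. An edge to an earlier vertex takes that vertex's first free slot and inherits its mark, and the newcomer's other slots get fresh marks. Isolation of the edge is then already decided. A reserved vertex stores its uniform variable for a possible later partner. The Gaussian vector is produced by row-by-row Cholesky factorization, at a cost of $O(k^2)$ operations per vertex when $\rho$ has bandwidth $k$. Example V.2 gives explicit rounding kernels for finite state spaces.*

*Proof:* By (4) and the hypothesis, $\lambda_{uv}\in[0,1]$. Isolated edges are disjoint, so the field is well defined.

a) Condition on steps 1)–3). Each $X_v$ then has law $F_v$. Two vertices are independent unless both are unreserved or they are paired with each other. In the first case their covariance is $r^2\rho_{uv}(b^2+w(\rho_{uv}))$, because rounding preserves conditional means. An edge is isolated with probability $q$, so for an edge $uv$,
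$$\mathrm{cov}(X_u,X_v)=(1-\alpha)^2r^2\rho_{uv}\big(b^2+w(\rho_{uv})\big)+\alpha^2q\lambda_{uv}\rho^*_{uv}=\varepsilon\rho_{uv}.$$
For a non-edge both contributions vanish.

b) The construction does not refer to the order of the vertices, which gives the permutation property. Now delete a vertex $z$ and regard each edge $uz$ as a half-edge at $u$. The result is exactly the marked graph that step 1) produces without $z$, and no remaining edge changes its isolation status. Given steps 1)–3), a vertex that was paired with $z$ has its own marginal and is independent of all other remaining vertices. It thus behaves as an unpaired reserved vertex. The remaining Gaussian coordinates have the corresponding submatrix of $\rho$ as their covariance. Marginality follows by repeated deletion.

c) By b), we may delete all vertices outside the two sets. The two sets are then built from independent ingredients. ■

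We return to a common marginal.

**Lemma III.1.** *We have $\varepsilon^-\ge\tau/12$ and, for every finite $T>1$,*
$$\varepsilon^-\ge(1-T^{-2})^4\min\Big\{\gamma_T,\ \frac{\tau e^{T^2/2}}{12T^4}\Big\}.\tag{5}$$

*Proof:* Choose an admissible $R$ with $r^2$ just below the minimum in (5).

If $1/N\ge\tau/2$, then $q\ge\tau/12$. Proposition III.1 with $\alpha=T^{-2}$ gives (5), and with $\alpha=1$, $R=0$ it gives reach $q$.

Otherwise $\eta\ge\tau/2$. Apply step 5) at every vertex. By (4), this has reach $r^2b^2$ with error at most $r^2e^{-T^2/2}\le\eta$, which gives (5). Independent vertices have reach $\eta$. Both rules have the marginality and permutation properties. ■

## IV. Limits Imposed by the Extension Property

The converse uses specifications in two parts. The first part makes the rule commit to a random vector $Z$. The second asks for a variable close to a projection of $Z$, in a direction that the first part did not reveal.

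**Lemma IV.1.** *Let $n\ge2$, $N\ge n+2$, $\kappa\ge1$ and $\theta=70\kappa^2n^2\tau$. Suppose that for each unit vector $a\in\mathbb R^n$ there are jointly defined variables $U_0,\dots,U_{n+1}$, each $\preceq F$, such that*
$$U_{n+1}=U_0+\kappa\sum_{i=1}^na_i(U_i-U_0)\tag{6}$$
*and the numbers $EU_iU_j$, $0\le i,j\le n$, do not depend on $a$. Suppose a rule on at most $N$ vertices has the extension property, reach $\varepsilon$ and tolerance $\eta$. Then there is a random vector $(M,Z)\in\mathbb R\times\mathbb R^n$ with the following properties.*

a) *$|EM^2-\varepsilon EU_0^2|\le\theta$ and $|EZ_i^2-\varepsilon\kappa^2E(U_i-U_0)^2|\le\theta$ for each $i$.*

b) *For each unit vector $a$, there is a coupling in which*
$$W=M+\langle a,Z\rangle+D,\qquad W\preceq F,\qquad ED^2\le\theta.\tag{7}$$

c) *Such a coupling also exists when $a$ is uniform on the unit sphere and independent of $(M,Z)$.*

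*Proof:* Let $m=\lfloor N/(n+2)\rfloor$, or $m=\lceil1/\eta\rceil$ if $N=\infty$. In both cases $1/m+\eta\le4n\tau$.

Round each $U_j$ a total of $m$ times, conditionally independently, using Proposition II.1. This gives blocks $0,\dots,n+1$ of variables with law $F$. Their correlation matrix $\rho^a$ is feasible by construction, and its entry for distinct vertices in blocks $i,j$ is $EU_iU_j$.

Draw $X$ from $\Pi_{\rho^a}$ and let $\bar X_j$ be its average over block $j$. Then $|E\bar X_i\bar X_j-\varepsilon EU_iU_j|\le1/m+\eta$. Hence, for all real $t_0,\dots,t_{n+1}$,
$$\Big|E\Big(\sum_jt_j\bar X_j\Big)^2-\varepsilon E\Big(\sum_jt_jU_j\Big)^2\Big|\le4n\tau\Big(\sum_j|t_j|\Big)^2.\tag{8}$$

Put $M=\bar X_0$, $Z_i=\kappa(\bar X_i-\bar X_0)$ and $W=\bar X_{n+1}$. The submatrix of $\rho^a$ on blocks $0,\dots,n$ does not depend on $a$. By the extension property, neither does the law of $(M,Z)$. Part a) follows from (8).

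For b), (F1) gives $W\preceq F$. The coefficients of $D=W-M-\langle a,Z\rangle$ have absolute sum at most $2+2\kappa\sqrt n\le4\kappa\sqrt n$. By (6), the same combination of the $U_j$ is zero. Thus (8) gives $ED^2\le64\kappa^2n^2\tau<\theta$.

For c), draw $a$ uniformly, let $a'$ be the nearest point of a finite net of the sphere, and draw $X$ from $\Pi_{\rho^{a'}}$. The law of $(M,Z)$ does not depend on $a'$, so $(M,Z)$ is independent of $a$. For a fine enough net, the extra term $\langle a'-a,Z\rangle$ keeps $ED^2$ below $\theta$. The net avoids any measurability assumption on the rule. ■

A random projection is nearly Gaussian far into its tails. The next lemma passes this on to $W$.

**Lemma IV.2.** *Let $T\ge4$, $n=\lceil T^{10}\rceil$, $h=T^{-3}$ and $\zeta=T^{-2}\bar\Phi(T)$. In the coupling of Lemma IV.1 c), put $R=|Z|/\sqrt n$ and*
$$A=\{R>0,\ |M|\le hR,\ E[D^2\mid M,Z]\le h^2\zeta R^2\}.$$
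*Then, on $A$, for both signs and all $0\le t\le T$,*
$$P(\pm W>tR\mid M,Z)\ge(1-14T^{-2})\bar\Phi(t).\tag{9}$$

*Proof:* Given $(M,Z)$, the variable $S=\langle a,Z\rangle/R$ has the law of $g\sqrt n/\sqrt{g^2+\chi^2}$, where $\chi^2$ is an independent chi-square variable with $n-1$ degrees of freedom. By Chebyshev's inequality, $\chi^2\le n+nT^{-4}/2$ with probability at least $1-8T^{-2}$. If also $0\le g\le2T$, then $g^2\le nT^{-4}/2$, and so
$$S\ge g(1+T^{-4})^{-1/2}\ge g-h.$$

The Mills ratio bound $\phi(t)\le(t+1)\bar\Phi(t)$ gives $\bar\Phi(t+3h)\ge(1-4T^{-2})\bar\Phi(t)$. Also,
$$\bar\Phi(2T)\le e^{-3T^2/2}\bar\Phi(T)\le\zeta\le T^{-2}\bar\Phi(t).$$
Therefore
$$P(S>t+2h\mid M,Z)\ge(1-8T^{-2})(1-5T^{-2})\bar\Phi(t).$$

On $A$, the event $|D|>hR$ has conditional probability at most $\zeta$. Outside that event, $S>t+2h$ implies $W>tR$. This proves (9) for $W$, and the symmetry of $S$ gives it for $-W$. ■

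**Proposition IV.1.** *For every $F$, $N$, $\eta$ and finite $T\ge4$,*
$$(1-15T^{-2})\,\varepsilon^+\le\gamma_T+CT^{49}\tau e^{T^2/2}.\tag{10}$$

**Remark IV.1.** *The test matrices in the proof do not depend on $F$ and have nonnegative entries. Each is realized by letting every vertex copy a randomly chosen member of a list of independent variables. Thus (10) holds even for rules that handle only such matrices.*

*Proof:* Let $n,h,\zeta$ be as in Lemma IV.2. If $N<n+2$, then $\varepsilon^+\le1\le(n+2)\tau$ and (10) is immediate. Otherwise, consider a rule with the extension property and reach $\varepsilon$.

*The hidden simplex:* Let $\xi_0,\dots,\xi_n$ be independent with law $F$, and let $U_0$ be their average. The contrasts $\sum_jt_j\xi_j$ with $\sum_jt_j=0$ form an $n$-dimensional subspace of $L^2$ orthogonal to $U_0$. It contains $\xi_0-U_0$, whose squared norm is $n/(n+1)$. Given a unit vector $a$, choose an orthonormal basis $f_1,\dots,f_n$ of this subspace such that
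$$\xi_0-U_0=\sqrt{\frac n{n+1}}\sum_{i=1}^na_if_i.$$
Set
$$U_i=U_0+\frac{f_i}{n+1}\quad(1\le i\le n),\qquad U_{n+1}=\xi_0,\qquad\kappa=\sqrt{n(n+1)}.$$
The coefficients of $f_i$ sum to zero and have absolute value at most one. Each $U_i$ is therefore a convex combination of the $\xi_j$, so $U_i\preceq F$. Equation (6) holds, and the inner products of $U_0,\dots,U_n$ do not depend on $a$. Lemma IV.1 now gives
$$ER^2\ge\frac{\varepsilon n}{n+1}-\theta,\qquad EM^2\le\frac{\varepsilon}{n+1}+\theta,\qquad ED^2\le\theta\le CT^{40}\tau.$$

*Discarding the bad event:* Off $A$, we have $R^2\le h^{-2}M^2+h^{-2}\zeta^{-1}E[D^2\mid M,Z]$. Since $\zeta^{-1}\le CT^3e^{T^2/2}$,
$$E[R^21_A]\ge\varepsilon\,\frac{n-T^6}{n+1}-\frac{3\theta}{h^2\zeta}\ge(1-T^{-2})\varepsilon-CT^{49}\tau e^{T^2/2}.\tag{11}$$

*Extracting an admissible scale:* Let $B$ be an independent Bernoulli variable with mean $1-14T^{-2}$, and put $R'=BR1_A$. For a fresh $g$ and $x\ge0$, (9) gives
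$$P(R'[g]_T>x)=(1-14T^{-2})\,E\big[1_A1_{\{x<RT\}}\bar\Phi(x/R)\big]\le P(\pm W>x).$$
By (F2), $R'[g]_T\preceq W\preceq F$. Hence $\gamma_T\ge(1-14T^{-2})E[R^21_A]$, and (10) follows from (11). ■

## V. The Optimal Reach

**Theorem V.1.** *Let $F$ have mean $0$ and variance $1$, let $N\in\{2,\dots,\infty\}$ and $\eta\in[0,1]$, and suppose $\tau=1/N+\eta>0$. Define $\Gamma$ by (2) and put $K=\Gamma/\tau$. Then, with absolute constants,*

a) *$c\,\Gamma\le\varepsilon^-\le\varepsilon^+\le C\,\Gamma$;*

b) *if $K\ge16$,*
$$\Big|\frac{\varepsilon^\pm}{\Gamma}-1\Big|\le C\,\frac{\log\log K}{\log K}.\tag{12}$$

**Remark V.1.** *The loss is not an artifact of exact matching. With no limit on the number of vertices, a tolerance $\eta$ acts like $N=1/\eta$. When $K$ stays bounded, the theorem determines the order of the reach but not its leading constant.*

*Proof:* Let $L=\sqrt{2\log K}\ge1$. A minimizer $T_*$ in (2) has $\tau e^{T_*^2/2}\le\Gamma$, so $T_*\le L$. By (3),
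$$\gamma_T\le\Gamma\qquad\text{for all }T\ge L.\tag{13}$$

Suppose first that $K$ exceeds a large absolute constant $K_0$. Define $4\le T_1<L<T_2$ by
$$e^{T_1^2/2}=KL^{-51},\qquad e^{T_2^2/2}=KL^5.$$
By (2), $\gamma_{T_1}\ge(1-L^{-51})\Gamma$. By (13), $\gamma_{T_2}\le\Gamma$. Since $T_2^2/T_1^2=1+O(L^{-2}\log L)$, (3) gives
$$\gamma_T=\Gamma\,\big(1+O(L^{-2}\log L)\big)\qquad(T_1\le T\le T_2).\tag{14}$$

At $T=T_1$, the last term of (10) is at most $C\Gamma L^{-2}$. At $T=T_2$, the second entry of the minimum in (5) is $\Gamma L^5/(12T_2^4)\ge\Gamma$, so that minimum equals $\gamma_{T_2}$. Together with (14), these two bounds prove (12), and hence a), for $K>K_0$.

Now suppose $K\le K_0$. Lemma III.1 gives $\varepsilon^-\ge\tau/12\ge\Gamma/(12K_0)$. Applying (10) and (13) with $T=\max(4,L)$ gives $\varepsilon^+\le C(\Gamma+\tau)\le2C\Gamma$. This proves a). It also proves (12) for $16\le K\le K_0$ after enlarging $C$. ■

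**Corollary V.1.** *Fix $F$, let $\eta=0$, and let $N\to\infty$.*

a) *With an implied constant depending on $F$,*
$$\varepsilon^\pm=\gamma_{\sqrt{2\log N}}(F)\,\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big).$$

b) *$\varepsilon^\pm\to\gamma_\infty(F)$. The limit is positive if and only if $rg\preceq F$ for some constant $r>0$.*

c) *Rules with the extension property and reach $1$ exist for every $N$ if and only if $F$ is a Gaussian scale mixture, that is, the law of $Rg$ with $R$ independent of $g$.*

*Proof:* a) The bounds $c_F^2/T^2\le\gamma_T\le2$ give $\min\{1,c_F^2/(2\log N)\}\le\Gamma\le3$. Thus $\log K=\log N+O(\log\log N)$. Apply (12), then (14) at $T=L$, and then (3).

b) Choose $T_k\to\infty$ and $R_k[g]_{T_k}\preceq F$ with $ER_k^2\to\lim_{T\to\infty}\gamma_T$. The function $x\mapsto(x^2-y)_+$ is convex, so the squares of all variables $\preceq F$ are uniformly integrable. Since $R_k[g]_1\preceq F$, the $R_k^2$ are uniformly integrable too. Along a subsequence, $R_k$ converges in law and in second moment to some $R$. Passing to the limit in $E(R_k[g]_{T_k}-x)_+\le E(\xi-x)_+$ gives $Rg\preceq F$. As $\gamma_\infty\le\gamma_T$ for all $T$, it follows that $\gamma_T\to\gamma_\infty=ER^2$. The positivity criterion follows from $(ER)g\preceq Rg$.

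c) If reach $1$ is always possible, the scale found in b) has $ER^2=1$. Then $Rg\preceq F$ with equal variances, and Proposition II.1 shows that the two laws coincide. Conversely, if $F$ is the law of $Rg$, then $X_v=Rg_v$ has reach $1$ and all three properties of Definition II.1. ■

In particular, no discrete marginal admits an algorithm with marginality that handles all feasible covariances in all dimensions. In the following examples $\eta=0$.

**Example V.1 (Rare events).** *Let $F$ be the standardized Bernoulli law with parameter $p\le1/2$. Its values are $-d$ and $1/d$, where $d^2=p/(1-p)$. A symmetric variable is $\preceq F$ exactly when it is bounded by $d$, so $\gamma_T=d^2/T^2$. With $x=Nd^2$, we get $K=\inf_T(x/T^2+e^{T^2/2})$.*

*This is bounded for bounded $x$ and is asymptotic to $x/(2\log x)$ as $x\to\infty$. For the upper estimate take $e^{T^2/2}=x/\log^2x$, and for the lower estimate split at $T^2=2\log x$. Therefore, with $p$ allowed to depend on $N$,*
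$$\varepsilon^\pm\sim\frac{p}{2(1-p)\log(Np)}\quad\text{if }Np\to\infty,\qquad\varepsilon^\pm\asymp\frac1N\quad\text{if }Np=O(1).$$
*Proposition III.1 with $\alpha=1$ and $R=0$ gives reach at least $1/(6N)$ for arbitrary, even unequal, marginals. So $1/N$ is the exact order of the worst case over all marginals.*

**Example V.2 (Finite state spaces, counts and copulas).** *Fix $F$ bounded on at least one side, and let $d$ be the distance from $0$ to the nearer end of its support. An admissible scale satisfies $RT\le d$, so $\gamma_T\le d^2/T^2$.*

*For the reverse bound, take $0<d'<d$ and round $z=d'[g]_T/T$ as follows. Let $F_\pm$ be $F$ conditioned on $\pm\xi\ge d'$, with means $\pm m_\pm$. With probability $|z|/m_\pm$, draw from $F_\pm$, using the sign of $z$. Each case has total probability at most $1/(2T)$. For large $T$, the unused part of $F$ is therefore a positive measure, and its mean is zero because $z$ is symmetric. With the remaining probability, draw from its normalization. This is a rounding kernel, so $T^2\gamma_T\to d^2$ and*
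$$\varepsilon^\pm\sim\frac{d^2}{2\log N}.$$
*Here $d^2=\mu$ for Poisson counts of mean $\mu$, and $d^2=3$ for copulas indexed by Spearman's rho. If the vertices take their marginals from a fixed finite list of such laws, the same answer holds with the smallest $d$, because one constant scale serves them all.*

**Example V.3 (Intermediate rates).** *Fix $F$ with $-\log P(\pm\xi>t)\sim\nu t^s$ for both signs, where $s>2$. Then*
$$\varepsilon^\pm\sim\tfrac12\,\nu^{-2/s}(\log N)^{2/s-1}.$$
*By Corollary V.1 a), it suffices to show that $T^2\gamma_T\sim(T^2/2\nu)^{2/s}$. For $0<\nu'<\nu$ and admissible $R$, convex order and Jensen's inequality give*
$$2\bar\Phi(T)\exp\{\nu'(T^2ER^2)^{s/2}\}\le Ee^{\nu'|\xi|^s}<\infty,$$
*which yields the upper bound.*

*For $\nu'>\nu$, define $r$ by $\nu'(rT)^s=T^2/2$. Then $P(r[g]_T>t)\le e^{-\nu't^s}\le P(\pm\xi>t)$ for all $t$ beyond a fixed $t_0$. Hence $E(r[g]_T-t)_+\le E(\pm\xi-t)_+$ for $t\ge t_0$. The same holds on $[0,t_0]$ for large $T$ because $r\to0$. Thus $r[g]_T\preceq F$, which yields the lower bound.*

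## VI. Independence Property

Examples III.1 and III.2 of [1] show that uncorrelated parts of a quick simulation field are usually dependent. We finish by finding the cost of excluding this behavior.

**Definition VI.1.** *A rule has the **independence property** if any two disjoint vertex sets with no edge between them are independent.*

Define $\varepsilon^\pm_{\rm ind}$ as $\varepsilon^\pm$ with this added requirement and $\eta=0$. Define $\gamma_T^\circ$ by (1) with $R$ restricted to constants. It also satisfies (3) and $\gamma^\circ_T\ge c_F^2/T^2$.

**Theorem VI.1.** *Fix $F$ with $E|\xi|^3<\infty$. Then, as $N\to\infty$,*
$$\varepsilon_{\rm ind}^\pm\sim\gamma^\circ_{\sqrt{2\log N}}(F).$$

*Proof:* Write $\ell=\log N$. By (3), we may replace $\sqrt{2\ell}$ by any $T\sim\sqrt{2\ell}$.

*Lower bound:* By Proposition III.1 c), inequality (5) holds for $\varepsilon^-_{\rm ind}$ and $\gamma_T^\circ$. Take $e^{T^2/2}=N\ell^3$.

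*Upper bound:* Take $e^{T^2/2}=N\ell^{-30}$ and let $n,h,\zeta$ be as in Lemma IV.2, so that $n\asymp\ell^5$. Consider a rule of reach $\varepsilon$ with the extension and independence properties. We may assume $\varepsilon\ge c_F^2/(2\ell)$, since otherwise $\varepsilon\le\gamma_T^\circ$ already.

Conditioning $\xi$ on a finite partition gives a bounded $Y\preceq F$ whose variance $v$ is as close to $1$ as we wish. Fix such a $Y$; implied constants may now depend on $F$ and $Y$. Let $\sigma$ be a vector of $n$ independent fair signs, independent of $Y$. For a unit vector $a$, put
$$y=aY+\sqrt v\,(I-aa^\top)\sigma,\qquad\kappa=(\|Y\|_\infty+\sqrt n)/c_F.$$
Then $Ey=0$, $Eyy^\top=vI$, $\langle a,y\rangle=Y$ and $|y_i|\le\kappa c_F$. By (F3), Lemma IV.1 applies with $U_0=0$, $U_i=y_i/\kappa$ and $U_{n+1}=Y$. Here $\theta=O(\ell^{15}/N)$ and $EM^2\le\theta$.

There are no edges between the blocks $1,\dots,n$ in that lemma. Hence the variables $Z_i'=Z_i+\kappa M=\kappa\bar X_i$ are independent. Part a) of the lemma gives $EZ_i'^2=(1+o(1))\varepsilon v$, uniformly in $i$. Part b), with $a$ the $i$th coordinate vector, places $Z_i'$ within $O(\kappa\sqrt\theta)$ in $L^2$ of a variable $\preceq F$. Put $H=\ell^{3/2}$. Since $(|x|-H)_+^2$ is convex,
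$$\|Z_i'-[Z_i']_H\|_2\le(E|\xi|^3/H)^{1/2}+O(\kappa\sqrt\theta)=o(\sqrt\varepsilon).$$

Thus $n^{-1}\sum_i[Z_i']_H^2$ has mean $(1+o(1))\varepsilon v$ and variance $O(H^2\varepsilon/n)=o(\varepsilon^2)$. Also $R\ge|Z'|/\sqrt n-\kappa|M|$. It follows that $P(R\ge r)\to1$ for some constants $r$ with $r^2=(1-o(1))\varepsilon v$. Since $\theta/(h^2\zeta r^2)\to0$, Markov's inequality gives $P(A\cap\{R\ge r\})\to1$.

By (9), there are now numbers $p_N\to1$ with
$$P(\pm W>x)\ge p_NP(r[g]_T>x)\qquad(x\ge0).$$
Let $B$ be an independent Bernoulli variable with mean $p_N$. Jensen's inequality and (F2) give
$$p_Nr[g]_T\preceq Br[g]_T\preceq W\preceq F.$$
Hence $\gamma_T^\circ\ge(1-o(1))\varepsilon v$, and we let $v\to1$. ■

**Example VI.1.** *The optimal scales in Examples V.1–V.3 can be taken constant to leading order, so the rates stated there are attained with independence as well. In general, independence does cost more. Let $F$ be the law of $Rg$, with a finite third moment. Then $rg\preceq F$ exactly when $r\le ER$: sufficiency is Jensen's inequality, and necessity follows by comparing first absolute moments. Since $\gamma_T^\circ\to\gamma_\infty^\circ$ by dominated convergence, independence lowers the limiting reach from $1$ to $(ER)^2$. For the Laplace law, $R^2$ is standard exponential and the limit is $\pi/4$. Among marginals with a finite third moment, only the Gaussian keeps reach $1$ for all $N$.*

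## References

[1] M. A. Kouritzin, F. Newton, and B. Wu, "Quick simulation random field properties," manuscript.

[2] M. A. Kouritzin, F. Newton, and B. Wu, "A graph theoretic approach to simulation and classification," *Computational Statistics & Data Analysis*, vol. 70, pp. 281–294, 2014.

[3] H. Joe, *Multivariate Models and Dependence Concepts*. London: Chapman & Hall, 1997.

[4] L. J. Emrich and M. R. Piedmonte, "A method for generating high-dimensional multivariate binary variates," *The American Statistician*, vol. 45, pp. 302–304, 1991.

[5] S. Ghosh and S. G. Henderson, "Behavior of the NORTA method for correlated random vector generation as the dimension increases," *ACM Transactions on Modeling and Computer Simulation*, vol. 13, pp. 276–294, 2003.

[6] P. R. Hansen, "The cut polytope inside the elliptope: The geometry of Kendall and Pearson correlation matrices," arXiv:2612.47577, 2026.

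[7] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," in *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, 2004, pp. 54–60.

[8] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor, "Quadratic forms on graphs," *Inventiones Mathematicae*, vol. 163, pp. 499–522, 2006.

[9] R. Wang and Z. Zhang, "The exact dimensional threshold for Spearman rank-correlation compatibility," arXiv:2609.16278, 2026.

[10] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *Journal of Algorithms*, vol. 60, pp. 1–23, 2006.

[11] B. Wang, R. Wang, and Y. Wang, "Compatible matrices of Spearman's rank correlation," *Statistics & Probability Letters*, vol. 151, pp. 67–72, 2019.

[12] T. Koike, L. Lin, and R. Wang, "Invariant correlation under marginal transforms," arXiv:2306.11188, 2023.

[13] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Annals of Mathematics*, vol. 39, pp. 811–841, 1938.

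[14] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, pp. 423–439, 1965.

[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. New York: Springer, 2007.

[16] W. Whitt, "Bivariate distributions with given marginals," *Annals of Statistics*, vol. 4, pp. 1280–1289, 1976.
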